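# Truncation and filtering of localized surrogates in the Bayesian solution of inverse problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Posterior sampling in inverse problems is often accelerated by replacing the forward model with a polynomial chaos expansion. If the expansion is taken with respect to the prior, the resulting posterior converges at least as fast as the expansion. We ask what happens when it is taken with respect to a Gaussian fitted to the posterior, as proposed by Li and Marzouk. Suppose that the fitted covariance is $\theta<1$ times that of a Gaussian prior, and let $\epsilon_N$ be the error of the order-$N$ expansion in its own norm. For every bounded forward model, in any dimension, the Hellinger error of the posterior has exactly the subgeometric rate of $\epsilon_N^{\theta}$. For analytic models this can be much slower than using the prior. We then show that the loss is caused by sharp truncation. If the same coefficients are multiplied by a smooth filter, the prior-based error bound is recovered for every square-integrable model, up to a nearly exponentially small remainder. The fraction of terms needed is arbitrarily close to the ratio of the two covariance determinants.

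## 1. Introduction

An inverse problem asks for the parameters of a model, given noisy observations of its output. Its Bayesian solution is a posterior distribution, usually explored by sampling [1]. Each sample costs a forward solve, so an expensive forward model is commonly replaced by a cheap surrogate.

Polynomial chaos (PC) expansions with respect to the prior come with a simple guarantee: the posterior error is at most a constant times the prior-weighted $L^2$ error of the expansion [1, 2, 3]. When the data are informative, however, the order required can be very high [4]. Li and Marzouk [5] therefore fit a Gaussian *biasing distribution* to the posterior by minimizing cross entropy, and expand the model in the Hermite polynomials of that Gaussian. They prove that their cross-entropy objective converges, but give no rate for the posterior.

Later analyses of posterior-focused surrogates assume that the surrogate remains under control away from the posterior. Yan and Zhou [6], following Cui, Marzouk and Willcox [7], assume that the surrogates are uniformly bounded. Helin, Stuart, Teckentrup and Zygalakis [8] assume a uniform moment bound on the ratio of the two likelihoods. Hermite expansions are unbounded, and we shall see that they can violate the second assumption too.

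Does the posterior inherit the convergence rate of a localized expansion? To our knowledge this has not been examined. We show that it does not, determine the loss, and remove it. Let $\theta_1,\dots,\theta_n<1$ be the ratios of the biasing variances to the prior variances.

(i) *Truncation multiplies the rate by the variance ratio.* For every bounded model, and for a large class of unbounded scalar models, the subgeometric rate of the Hellinger error lies between $\min\theta_j$ and $\max\theta_j$ times that of the expansion (Proposition 3.5). This holds for each individual model, and both constants are sharp. For every bounded model that is not entire, the Kullback–Leibler divergence from the true posterior is unbounded in the order (Proposition 3.6).

(ii) *Filtering turns the loss into a gain.* A smoothly truncated localized expansion satisfies essentially the prior-based error bound with a fraction of about $\theta_1\cdots\theta_n$ of the terms. The same saving holds for the number of forward solves in tensor quadrature (Proposition 3.8).

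For a bounded model of one parameter, analytic in a maximal strip of half-width $\tau$, the posterior errors at order $N$ are roughly
$$
\underbrace{e^{-\tau\sqrt{\theta N}}}_{\text{localized, truncated}}\;\gg\;\underbrace{e^{-\tau\sqrt{N}}}_{\text{prior-based}}\;\gg\;\underbrace{e^{-\tau\sqrt{N/\theta}}}_{\text{localized, filtered}} .
$$

Several of our tools are classical. The failure of Hermite partial sums outside their own $L^2$ space goes back to Pollard [9]. Filtered Hermite expansions, their localization and their discretization are studied in [10, 11], and the benefits of rescaling a Hermite basis in [12]. We prove localization by the wave-equation method of Cheeger, Gromov and Taylor [13], and our lower bound uses an identity of Rellich type [14]. What is new is the exact rate in (i) and the comparison between two different Gaussian weights in (ii).

Section 2 fixes the setting. Section 3 describes the filtered construction and proves the main results. Two examples are worked out in Section 4, and Section 5 discusses limitations.

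## 2. Bayesian inference and localized polynomial chaos surrogates

Let $y\in\mathbb R^n$ be the parameter, with prior $\pi=N(0,\mathrm{Id})$. Let $G:\mathbb R^n\to\mathbb R^{n_d}$ be the forward model and $d$ the data, and put $L(g)=\exp(-|d-g|^2/2\sigma^2)$. Any measurable map $F:\mathbb R^n\to\mathbb R^{n_d}$ defines a posterior
$$
\pi^F=\frac{L(F)\,\pi}{I_F},\qquad I_F=\int L(F)\,d\pi . \tag{2.1}
$$
The true posterior is $\pi^*=\pi^G$, with evidence $I=I_G$. We use the distances $d_H(\nu,\nu')=\|\sqrt\nu-\sqrt{\nu'}\|_{L^2}$ and $d_{TV}(\nu,\nu')=\frac12\|\nu-\nu'\|_{L^1}$, which satisfy $d_{TV}\ge d_H^2/2$. We write $\|\cdot\|_\nu$ for the norm of $L^2_\nu$.

Both $L$ and $\sqrt L$ take values in $[0,1]$ and are $1/\sigma$-Lipschitz. In any normed space, $\big\|f/\|f\|-f'/\|f'\|\big\|\le2\|f-f'\|/\|f\|$. With $u=\min(1,|G-F|/\sigma)$, these facts give the usual stability bounds
$$
d_H(\pi^*,\pi^F)\le \frac{2}{\sqrt I}\|u\|_\pi,\qquad d_{TV}(\pi^*,\pi^F)\le\frac1I\int u\,d\pi,\qquad |I_F-I|\le\int u\,d\pi. \tag{2.2}
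$$

The biasing distribution is $q=N(\mu,\Sigma)$. After a rotation, $\Sigma=\operatorname{diag}(\theta_1,\dots,\theta_n)$. We assume throughout that
$$
0<\theta_-:=\min_j\theta_j\le\theta_+:=\max_j\theta_j<1 .
$$
The cross-entropy criterion selects the Gaussian with the posterior mean and covariance, but our results hold for any fixed $q$ of this form. Constants $c,C>0$ may depend on everything except the order $N$.

Put $z_j=(y_j-\mu_j)/\sqrt{\theta_j}$, so that $q$ has the standard normal density $\gamma(z)$. We regard functions of $y$ also as functions of $z$. Balls, gradients and Lebesgue measure refer to $z$. The closed ball is $B(x,R)$, and $B_R=B(0,R)$.

Let $\Psi_i$, $i\in\mathbb N_0^n$, be the orthonormal Hermite polynomials for $\gamma$. Since $q/\pi$ is bounded, every $G\in L^2_\pi$ has both a localized and a prior-based expansion:
$$
G=\sum_i a_i\Psi_i(z)\ \text{ in }L^2_q,\qquad G=\sum_i b_i\Psi_i(y)\ \text{ in }L^2_\pi. \tag{2.3}
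$$
The surrogate of [5] with exact coefficients, its error, and its posterior are
$$
G_N=\sum_{|i|\le N}a_i\Psi_i(z),\qquad \epsilon_N=\|G-G_N\|_q,\qquad \pi_N=\pi^{G_N}.
$$

For $0<t<\theta_-$, the ratio $\pi/q$ belongs to $L^{1/(1-t)}_q$. Hölder's inequality therefore gives, for $0\le u\le1$,
$$
\|u\|_\pi\le C\|u\|_q^{t},\qquad\text{and}\qquad \int u\,d\pi\le C\|u\|_q^{2t}\quad\text{if also } t\le\tfrac12 . \tag{2.4}
$$
In particular, $I_{G_N}\to I$.

We use five standard facts about polynomials.

*Cramér's inequality* [15] states that
$$
|\Psi_i(z)|\le e^{|z|^2/4}. \tag{2.5}
$$

*Mehler's formula* states that, for $0<\rho<1$, the density $\chi$ of $N(x,(1-\rho^2)\mathrm{Id})$ satisfies
$$
\chi/\gamma=\sum_i\rho^{|i|}\Psi_i(x/\rho)\Psi_i . \tag{2.6}
$$

*Complex orthogonality* [16]. Let $\lambda_j>1$. Let $\zeta\in\mathbb C^n$ have independent centered Gaussian real and imaginary parts, with $\operatorname{Var}\operatorname{Re}\zeta_j=(\lambda_j+1)/2$ and $\operatorname{Var}\operatorname{Im}\zeta_j=(\lambda_j-1)/2$. Then, for finite sums,
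$$
\mathbb E\Big|\sum_i c_i\Psi_i(\zeta)\Big|^2=\sum_i|c_i|^2\prod_j\lambda_j^{i_j}. \tag{2.7}
$$
This follows by expanding $\mathbb E\,e^{s\zeta_j-s^2/2}e^{t\bar\zeta_j-t^2/2}=e^{\lambda_jst}$.

*Kellogg's inequality* [17]. If $p$ has degree at most $N$ and $A=\max_B|p|$ on a ball $B$ of radius $R$, then $p$ is $(N^2A/R)$-Lipschitz on $B$. Shrinking $B$ toward a maximum point shows that $|p|\ge A/2$ on a sub-ball of radius $R/4N^2$. Hence
$$
\max_B|p|\le CN^n|B|^{-1/2}\|p\|_{L^2(B)}, \tag{2.8}
$$
where $C$ depends only on $n$.

*Gauss–Hermite weights.* The $Q$ nodes of the univariate rule lie in $[-2\sqrt Q,2\sqrt Q]$, and the nodes and weights of any tensor rule satisfy
$$
w^{(m)}\le e^{-|z^{(m)}|^2/2}. \tag{2.9}
$$
Indeed, a univariate Gauss rule underestimates the integral of a function whose even derivatives are nonnegative. Thus $w^{(m)}e^{tz^{(m)}}\le e^{t^2/2}$, and we take $t=z^{(m)}$.

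## 3. Truncated and filtered surrogates

The truncation error of a Hermite series does not stay near the features of $G$ that cause it. It spreads outward with amplitude about $\epsilon_Ne^{|z|^2/4}$. It therefore reaches order one at $|z|\approx2\sqrt{\log(1/\epsilon_N)}$, beyond which the prior still has mass about $\epsilon_N^{2\theta}$. A smooth cutoff prevents this spreading. We describe the cutoff first, because it is also a tool in the proof of the lower bound.

### 3.1. Filtering the expansion

Fix $0<\ell<1$. An *$\ell$-filter* is an even function $\varphi:\mathbb R\to[0,1]$ that equals $1$ for $x^2\le\ell$, vanishes for $|x|\ge1$, and satisfies
$$
\varphi(x)=\int\hat\varphi(t)\cos(tx)\,dt,\qquad\int|\hat\varphi(t)|e^{|t|^\nu}dt<\infty\quad\text{for all }0<\nu<1 .
$$
Ingham's construction [18] provides one. Let $U_j$ be independent and uniform on $[-1,1]$. Take $s_j$ proportional to $1/(j\log^2(j+1))$, with sum $(1-\sqrt\ell)/2$, and set
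$$
\varphi(x)=\mathbb P\Big(\big|x+\textstyle\sum_js_jU_j\big|\le(1+\sqrt\ell)/2\Big).
$$
Then $|\hat\varphi(t)|\le C2^{-\#\{j:\,s_j|t|\ge2\}}\le Ce^{-c|t|/\log^2|t|}$ for large $|t|$.

Given weights $\kappa\in(0,\infty)^n$, define
$$
V_NG=\sum_i\varphi\big(\sqrt{\kappa\cdot i/N}\big)\,a_i\Psi_i(z). \tag{3.1}
$$
The choice $\kappa=(1,\dots,1)$ uses only coefficients that appear in $G_N$. The choice $\kappa_j=1/\theta_j$ is the natural one for comparison with the prior. Algorithm 1 is the non-intrusive version.

> **Algorithm 1: Filtered localized surrogate**
>
> 1. **Input:** biasing distribution $q$, filter $\varphi$, weights $\kappa$, order $N$.
> 2. Form the tensor Gauss–Hermite rule for $q$ with $\lfloor N/\kappa_j\rfloor+1$ nodes in direction $j$.
> 3. Evaluate $G$ at the nodes, and compute $\tilde a_i=\sum_mw^{(m)}G(z^{(m)})\Psi_i(z^{(m)})$ for $\kappa\cdot i\le N$.
> 4. **Return** $\widetilde V_NG=\sum_i\varphi(\sqrt{\kappa\cdot i/N})\,\tilde a_i\Psi_i(z)$.

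The key property of $V_N$ is that it stays bounded under very large changes of weight.

**Lemma 3.1.** *Let $0<\beta<1$. Let $g=g_N$ be real functions with Lipschitz constant $O(N^{\beta/2})$ and with $\sup g-\inf g=O(N^\beta)$. Then, for all large $N$ and all $f\in L^2_q$,*
$$
\|e^gV_Nf\|_q\le2\|\hat\varphi\|_{L^1}\|e^gf\|_q .
$$

The proof is in Appendix A.

### 3.2. Convergence analysis for truncation

A *scale* is an increasing concave function $\omega:[0,\infty)\to[0,\infty)$ such that $\omega(N)/\log N\to\infty$ and $\omega(N)=O(N^\beta)$ for some $\beta<1$. The *rate* of a sequence $x_N\to0$ is
$$
r(x_N)=\liminf_{N\to\infty}\frac{\log(1/x_N)}{\omega(N)}\in[0,\infty].
$$
Equivalently, it is the supremum of those $t$ for which $x_N=O(e^{-t\omega(N)})$. The scale $\sqrt N$ is the one relevant to models analytic in a strip.

**Assumption 3.2.** *For every $\eta>0$, the function $|G(y)|e^{-\eta|y|^2}$ is bounded. In addition, one of the following holds:*

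*(a) $|G(y)|=o(|y|)$ as $|y|\to\infty$;*

*(b) $n_d=1$, the function $L(G(\cdot))$ is uniformly continuous, and $\omega(N)=O(\sqrt N)$.*

Case (a) includes all bounded models. The continuity condition in (b) holds if $G$ is Lipschitz, or if $G$ is continuous and $|G(y)|\to\infty$ as $|y|\to\infty$.

The next lemma says that a single order of the expansion cannot be appreciable near the origin without being very large farther out.

**Lemma 3.3.** *If $p=\sum_{|i|=k}c_i\Psi_i(z)$ and $1\le R^2\le k$, then*
$$
\|p\,1_{B_R}\|_q\le Ck^{3/2+n/4}e^{-R^2/4}\max_{B_R}|p|,
$$
*where $C$ depends only on $n$ and $n_d$.*

The proof is in Appendix B. We use the lemma to locate the radius at which $G_N$ breaks down.

**Lemma 3.4.** *Suppose that Assumption 3.2 holds and that $\tau:=r(\epsilon_N)<\infty$. Fix $\eta>0$ and put $R_N^2=4(\tau+2\eta)\omega(N)$. Then*
$$
\max_{B_{R_N}}|G_N|>e^{\eta\omega(N)}\quad\text{for infinitely many }N. \tag{3.2}
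$$

*Proof.* Suppose not. For large $k$, the polynomial $p_k=G_k-G_{k-1}$ is then bounded by $2e^{\eta\omega(k)}$ on $B_{R_{k-1}}$. Concavity gives $\omega(tk)\ge t\omega(k)$ for $0\le t\le1$, so $\omega(k-1)\sim\omega(k)$. By Lemma 3.3,
$$
\|p_k1_{B_{R_{k-1}}}\|_q\le e^{-(\tau+\eta-o(1))\omega(k)} .
$$
Take an $\ell$-filter, $\kappa=(1,\dots,1)$ and $J=\lfloor\ell N\rfloor$. In $L^2_q$ we have
$$
G-V_NG=\sum_{k>J}\big(1-\varphi(\sqrt{k/N})\big)p_k .
$$
For $k>J$ we have $R_J\le R_{k-1}$. Also $\sum_ke^{-s\omega(k)}<\infty$ for every $s>0$. Hence
$$
\|(G-V_NG)1_{B_{R_J}}\|_q\le e^{-(\tau+\eta-o(1))\omega(J)}. \tag{3.3}
$$

To treat the complement of the ball, put $g=\frac\ell4\min(|z|^2,R_J^2)$. The growth assumption bounds $\|e^gG\|_q$ uniformly in $N$. By Lemma 3.1, $\|e^g(G-V_NG)\|_q$ is bounded as well. Therefore
$$
\|(G-V_NG)1_{B_{R_J}^c}\|_q\le Ce^{-\ell(\tau+2\eta)\omega(J)}. \tag{3.4}
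$$

Since $V_NG$ has degree at most $N$, we have $\epsilon_N\le\|G-V_NG\|_q$. Moreover $\omega(J)\ge(\ell-o(1))\omega(N)$. So (3.3) and (3.4) give $\tau\ge\ell^2(\tau+\eta)$, which is false for $\ell$ close to $1$. $\square$

We can now state the first main result.

**Proposition 3.5.** *Under Assumption 3.2,*
$$
\theta_-\,r(\epsilon_N)\le r\big(d_H(\pi^*,\pi_N)\big)\le\theta_+\,r(\epsilon_N). \tag{3.5}
$$
*If $\theta_-\le1/2$, then also*
$$
2\theta_-\,r(\epsilon_N)\le r\big(d_{TV}(\pi^*,\pi_N)\big)\le2\theta_+\,r(\epsilon_N).
$$
*In particular, if $\Sigma=\theta\,\mathrm{Id}$, the Hellinger rate is exactly $\theta\,r(\epsilon_N)$.*

*Proof.* The left inequalities follow from (2.2) and (2.4) on letting $t\uparrow\theta_-$. Since $d_{TV}\ge d_H^2/2$, only the right inequality in (3.5) remains. We may assume that $\tau=r(\epsilon_N)$ is finite.

Fix a small $\eta>0$, and let $N\to\infty$ through the orders in (3.2). Write $\omega=\omega(N)$ and $B^+=B_{R_N+2}$. On $B^+$ we have $|y|\le|\mu|+\sqrt{\theta_+}(R_N+2)$. Thus every measurable $S\subset B^+$ satisfies
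$$
\pi(S)\ge|S|\,e^{-(2\theta_+(\tau+2\eta)+o(1))\omega}. \tag{3.6}
$$

*Case (a).* By Kellogg's inequality, $|G_N|\ge\frac12e^{\eta\omega}$ on a ball $S\subset B_{R_N}$ of radius $R_N/4N^2$. Its volume is $e^{-o(\omega)}$. On $S$ we have $|G|=o(\sqrt\omega)$. Hence $L(G)\ge e^{-o(\omega)}$ there, and $L(G_N)/L(G)\to0$ uniformly.

Since $I_{G_N}\to I$, the densities eventually satisfy $\pi_N\le\pi^*/4$ on $S$. It follows that $d_H^2\ge\pi^*(S)/4$. By (3.6), $r(d_H)\le\theta_+(\tau+2\eta)$. Now let $\eta\to0$.

*Case (b).* The true likelihood may now be negligible where $G_N$ is large. We show that $G_N$ then crosses the value $d$ nearby.

Choose $0<h\le1$ so that $L(G)$ oscillates by at most $1/4$ on every ball of radius $2h$. Take $\eta$ so small that $3\eta\omega\le h\sqrt N/4$ for large $N$. Pick $x\in B_{R_N}$ with $|G_N(x)|>e^{\eta\omega}$.

*Step 1: a Lipschitz bound.* We have $\epsilon_N\le e^{-(\tau-o(1))\omega}$, and $|G|\le e^{o(\omega)}$ on $B^+$. Thus
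$$
\|G_N\|_{L^2(B^+)}\le\|G\|_{L^2(B^+)}+C\epsilon_Ne^{(R_N+2)^2/4}\le e^{(2\eta+o(1))\omega}.
$$
By (2.8) and Kellogg's inequality, $G_N$ is $e^{3\eta\omega}$-Lipschitz on $B^+$ for large $N$.

*Step 2: the error has a small local average.* Let $v=h/\sqrt N$ and $\rho=\sqrt{1-v}$, and let $\chi$ be the density of $N(x,v\,\mathrm{Id})$. By (2.6), (2.5) and the Cauchy–Schwarz inequality,
$$
\Big|\int(G-G_N)\chi\,dz\Big|\le\epsilon_Ne^{|x|^2/4\rho^2}\Big(\sum_{|i|>N}\rho^{2|i|}\Big)^{1/2}\le\epsilon_Ne^{|x|^2/4\rho^2}\rho^{N/2}(1-\rho)^{-n/2}.
$$
Here $\rho^{N/2}\le e^{-h\sqrt N/4}$. Next,
$$
(\chi^2/\gamma)(x+\xi)=Cv^{-n}\exp\big(|x|^2/2+x\cdot\xi+|\xi|^2/2-|\xi|^2/v\big).
$$
Since $|x|=o(1/v)$, we have $x\cdot\xi+|\xi|^2/2\le|\xi|^2/4v$ for $|\xi|\ge h$ and large $N$. The Cauchy–Schwarz inequality then gives
$$
\int_{B(x,h)^c}|G-G_N|\chi\,dz\le C\epsilon_Nv^{-n/4}e^{|x|^2/4-h^2/4v}.
$$
Both bounds are at most $\exp((2\eta+o(1))\omega-h\sqrt N/4)$, which tends to zero. Consequently
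$$
\int_{B(x,h)}(G-G_N)\chi\,dz\to0. \tag{3.7}
$$

*Step 3: a crossing.* Suppose that $G_N-d$ has no zero in $B(x,h)$, so that it has constant sign there. By Kellogg's inequality on $B(x,\sqrt v)\subset B(x,h)$, we have $|G_N-d|\ge\frac12|G_N(x)-d|$ on a subset of $\chi$-measure at least $cN^{-2n}$. Therefore
$$
\Big|\int_{B(x,h)}(G_N-d)\chi\,dz\Big|\ge e^{(\eta-o(1))\omega}.
$$
This contradicts (3.7), because $|G-d|\le e^{o(\omega)}$ on $B^+$. So $G_N(x')=d$ for some $x'\in B(x,h)$.

*Step 4: conclusion.* Consider the balls of radius $e^{-4\eta\omega}$ centered at $x$ and at $x'$. By Step 1, $L(G_N)\to0$ uniformly on the first, and $L(G_N)\to1$ uniformly on the second. Both lie in $B(x,2h)\subset B^+$.

If $L(G(x))\ge1/2$, then $L(G)\ge1/4$ on the first ball. Otherwise $L(G)\le3/4$ on the second. Since $I_{G_N}\to I$, one of these balls $S$ satisfies $d_H^2\ge c\,\pi(S)$. By (3.6), $r(d_H)\le\theta_+(\tau+2\eta)+2n\eta$. Let $\eta\to0$. $\square$

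We add three remarks on the scope of this result.

*Sharpness.* If $G$ depends only on $y_j$, the problem reduces to one dimension and the factor is exactly $\theta_j$. So neither constant in (3.5) can be improved. Some restriction such as (a) or (b) is also necessary. For $G(y)=(y,\tanh y)$, the first component is reproduced exactly and acts as a narrower Gaussian prior, which changes the variance ratio.

*Algebraic rates.* In case (a), one can run the same proof with $\omega=\log N$ and $R_N^2=4(\tau+5/2+n/4+2\eta)\log N$. The extra terms absorb the power of $k$ in Lemma 3.3 and the sum over $k$, while $|S|\ge cN^{-2n}$. This gives
$$
\theta_-\tau\le r(d_H)\le\theta_+(\tau+5/2+n/4)+n .
$$

*Quadrature.* Let $G$ be continuous, $\omega=N^\alpha$ and $0<\tau<\infty$. Compute the coefficients of $G_N$ with $\lceil sN\rceil$ Gauss–Hermite nodes per direction, where $s>1$. By exactness, (2.5) and (2.9), each coefficient changes by at most
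$$
CN^n\sum_{|i|\ge(2s-1)N}|a_i|\le e^{-((2s-1)^\alpha\tau-o(1))N^\alpha}.
$$
The $L^2_q$ rate is unchanged, and for small $\eta$ the surrogate changes by $o(1)$ uniformly on $B^+$. Proposition 3.5 therefore holds for this surrogate too.

In [5], accuracy is reported through the Kullback–Leibler divergence from the true to the surrogate posterior, computed on marginals. For the full posteriors, this divergence need not converge at all.

**Proposition 3.6.** *If $G$ is bounded and is not almost everywhere equal to an entire function, then*
$$
\limsup_{N\to\infty}\ \mathcal D_{\rm KL}(\pi^*\|\pi_N)^{1/N}\ge1/\theta_+>1 .
$$

*Proof.* Since $G$ is bounded, $\pi^*\ge c\pi$. Together with $I_{G_N}\to I$, this gives
$$
\mathcal D_{\rm KL}(\pi^*\|\pi_N)=\log\frac{I_{G_N}}I+\int\frac{|d-G_N|^2-|d-G|^2}{2\sigma^2}\,d\pi^*\ge c\|G_N\|_\pi^2-C.
$$
Up to terms of lower total degree, $\Psi_i(z)$ equals $\Psi_i(y)\prod_j\theta_j^{-i_j/2}$. Hence
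$$
\|G_N\|_\pi^2\ge\theta_+^{-N}\sum_{|i|=N}|a_i|^2 .
$$
If the conclusion failed, we would have $\sum_i\lambda^{|i|}|a_i|^2<\infty$ for some $\lambda>1$. By (2.7), the polynomials $G_N$ would then converge in $L^2$ of a nondegenerate Gaussian measure on $\mathbb C^n$, and hence locally uniformly. Their limit would be entire and equal to $G$ almost everywhere on $\mathbb R^n$. $\square$

### 3.3. Convergence analysis for filtering

Fix an $\ell$-filter and a number $0<\ell'<\ell$. We compare $V_NG$ with the prior-based expansion on the index set
$$
\Lambda_N=\Big\{i:\ \sum_j\kappa_j\theta_ji_j\le\ell'N\Big\}.
$$
The next lemma says that passing from the prior basis to the localized one multiplies the effective degree in direction $j$ by at most $\theta_j$.

**Lemma 3.7.** *Let $P$ lie in the span of $\{\Psi_i(y):i\in\Lambda_N\}$, and write $P=\sum_ic_i\Psi_i(z)$. Then, with constants independent of $P$,*
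$$
\sum_{\kappa\cdot i>\ell N}|c_i|\le Ce^{-cN}\|P\|_\pi .
$$

The proof is in Appendix C. The second main result does not need Assumption 3.2.

**Proposition 3.8.** *Let $G\in L^2_\pi$ and $0<\beta<1$. For all large $N$,*
$$
d_H\big(\pi^*,\pi^{V_NG}\big)\le\frac{2+4\|\hat\varphi\|_{L^1}}{\sigma\sqrt I}\Big(\sum_{i\notin\Lambda_N}|b_i|^2\Big)^{1/2}+e^{-N^\beta}. \tag{3.8}
$$
*If $G$ is continuous and $\sum_i|b_i|<\infty$, then for all large $N$ the output of Algorithm 1 satisfies*
$$
d_H\big(\pi^*,\pi^{\widetilde V_NG}\big)\le CN^{5n/2}\sum_{i\notin\Lambda_N}|b_i|+e^{-N^\beta}. \tag{3.9}
$$

*Proof.* Choose $\beta<\beta'<1$, and put
$$
T=N^{\beta'},\qquad g=\min\big(\tfrac12\log(\pi/q),\,T\big).
$$
The function $\log(\pi/q)$ is quadratic with positive definite Hessian. So $g$ has Lipschitz constant $O(\sqrt T)$ and oscillation $O(T)$, and Lemma 3.1 applies to both $g$ and $-g$.

We have $e^{2g}q\le\pi$, with equality outside a set of prior mass at most $Ce^{-cT}$. By (2.2), every $F$ satisfies
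$$
d_H(\pi^*,\pi^F)\le\frac2{\sigma\sqrt I}\|e^g(G-F)\|_q+Ce^{-cT}. \tag{3.10}
$$

Put
$$
P=\sum_{i\in\Lambda_N}b_i\Psi_i(y)=\sum_ic_i\Psi_i(z),\qquad P_1=\sum_{\kappa\cdot i\le\ell N}c_i\Psi_i(z),\qquad f=G-P_1 .
$$
Then $V_NP_1=P_1$. Exactness of the quadrature gives $\widetilde V_NP_1=P_1$ as well. Hence
$$
G-V_NG=f-V_Nf,\qquad G-\widetilde V_NG=f-\widetilde V_Nf .
$$
By Lemma 3.7 and $T=o(N)$,
$$
\|e^gf\|_q\le\|G-P\|_\pi+e^T\|P-P_1\|_q\le\|G-P\|_\pi+Ce^{-cN}. \tag{3.11}
$$
Lemma 3.1, (3.10) and (3.11) prove (3.8).

For (3.9), introduce the kernel $K_x=\sum_i\varphi(\sqrt{\kappa\cdot i/N})\Psi_i(x)\Psi_i$. It satisfies $V_Nu(x)=\int uK_x\,dq$ for scalar $u\in L^2_q$.

Let $x$ be a quadrature node, so that $|x|\le C\sqrt N$. Both $g$ and $|z|^2$ vary by $O(1)$ on $B(x,1/N)$. Applying (2.8) on that ball, and then Lemma 3.1, we find
$$
|V_Nu(x)|\le CN^{3n/2}e^{g(x)+|x|^2/4}\|e^{-g}V_Nu\|_q\le CN^{3n/2}e^{g(x)+|x|^2/4}\|e^{-g}u\|_q .
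$$
By duality, $\|e^gK_x\|_q\le CN^{3n/2}e^{g(x)+|x|^2/4}$.

Now $\widetilde V_Nf=\sum_mw^{(m)}f(z^{(m)})K_{z^{(m)}}$, and there are $O(N^n)$ nodes. By (2.9),
$$
\|e^g\widetilde V_Nf\|_q\le CN^{5n/2}\sup_z|f|\,e^{g-|z|^2/4}.
$$
Write $f=(G-P)+(P-P_1)$. By (2.5), the prior-based series converges locally uniformly, and by continuity its sum is $G$ everywhere. For the first term use $e^{g-|z|^2/4}\le Ce^{-|y|^2/4}$, and for the second use $g\le T$. Then (2.5) and Lemma 3.7 give
$$
\sup_z|f|\,e^{g-|z|^2/4}\le C\sum_{i\notin\Lambda_N}|b_i|+Ce^{T-cN}.
$$
Together with (3.10) and (3.11), this proves (3.9). $\square$

To compare costs, take $\kappa_j=1/\theta_j$. Then $\Lambda_N$ is the total-order set $\{|i|\le\ell'N\}$. The main term in (3.8) is the standard prior-based bound at that order, multiplied by a factor that depends only on the filter. The leading-order costs are as follows.

| Surrogate | Terms | Forward solves (tensor rule) |
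|---|---|---|
| Prior-based, order $\ell'N$ | $(\ell'N)^n/n!$ | $(\ell'N)^n$ |
| Localized and filtered | $N^n\det\Sigma/n!$ | $N^n\det\Sigma$ |

Both ratios tend to $\det\Sigma/(\ell')^n$, and $\ell'$ may be taken arbitrarily close to $1$. The polynomial factor and the absolute sum in (3.9) do not affect a positive rate on any scale.

## 4. Analytical examples

In both examples $n=n_d=1$, the scale is $\omega(N)=\sqrt N$, and $q$ has the posterior mean $\mu$ and variance $\theta$.

We use the following consequence of Hille's theorems [19]. Suppose that $G$ is holomorphic in $|\operatorname{Im}y|<\tau$ but in no wider strip, and grows at most polynomially in each narrower strip. Then its Hermite coefficients with respect to $N(\mu,\theta)$ satisfy
$$
\limsup_{k\to\infty}k^{-1/2}\log|a_k|=-\tau/\sqrt\theta .
$$
Thus $r(\epsilon_N)=\tau/\sqrt\theta$, while the prior-based expansion has rate $\tau$. In this section $\tau$ denotes the strip half-width.

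### 4.1. A saturating sensor

Let $G(y)=\tanh y$ and $d=0$, so that $\tau=\pi/2$. The likelihood decreases with $|y|$, so $\theta<1$. Moreover $\theta\to0$ as $\sigma\to0$. For surrogates of degree at most $N$ we obtain the following rates.

| Surrogate | Hellinger rate | Source |
|---|---|---|
| Prior-based | at least $\tau$ | (2.2) |
| Localized, truncated | exactly $\tau\sqrt\theta$ | Proposition 3.5 |
| Localized, filtered ($\kappa=1$; $N+1$ solves) | at least $\tau\sqrt{\ell/\theta}$ | Proposition 3.8 |

Suppose that the data reduce the standard deviation tenfold. To stay below a small tolerance, the truncated localized surrogate asymptotically needs at least $100$ times the order that suffices for the prior-based one. With $\ell$ near $1$, about one hundredth of that order suffices for the filtered surrogate.

No other choice of bounded weights improves on the exponent $\tau/\sqrt\theta$ uniformly over models bounded in the strip. To see this, fix $q$, take $d\ne0$, and consider
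$$
G(y)=e^{-\tau\xi}\cos(\xi y),\qquad\theta\xi^2=(1+\eta)N .
$$
This model is bounded by $1$ in the strip. The squared moduli of the localized coefficients of $e^{\mathrm i\xi y}$ are Poisson probabilities with mean $(1+\eta)N$. So any boundedly weighted sum of the terms of order at most $N$ has $L^2_q$ norm $O(e^{-cN})$. By (2.2) and (2.4), its posterior is exponentially close to the prior.

The true posterior has density $1+e^{-\tau\xi}(\sigma^{-2}d\cos\xi y+o(1))$ with respect to the prior. The posterior error is therefore at least $c\exp(-\tau\sqrt{(1+\eta)N/\theta})$.

### 4.2. A monotone model with spurious modes

In the first example the posterior has heavier tails than $q$. The loss does not depend on this feature. Let
$$
G(y)=y^3+\tanh y,\qquad d=0 .
$$
The model is strictly increasing, and again $\tau=\pi/2$ and $\theta<1$. The posterior is unimodal with density at most $Ce^{-y^6/2\sigma^2}$, so its tails are lighter than those of any Gaussian.

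By (2.5), $|G-G_N|\le e^{z^2/4}\sum_{k>N}|a_k|$. Put $\Phi=-\log L(G)$ and $\Phi_N=-\log L(G_N)$. For every finite $p$ it follows that
$$
r\big(\|\Phi-\Phi_N\|_{L^p_{\pi^*}}\big)\ge\tau/\sqrt\theta .
$$
However, Assumption 3.2(b) holds, and so
$$
r\big(d_H(\pi^*,\pi_N)\big)=\tau\sqrt\theta .
$$
Thus no posterior-weighted $L^p$ norm of the misfit error, with $p$ finite, bounds the Hellinger error up to a constant. In particular, the moment hypothesis of [8, Theorem 1] fails here for every exponent above $1$.

Step 3 in the proof of Proposition 3.5 identifies the cause. For infinitely many orders, the surrogate fits the data exactly at distant points that the true model rules out. The filtered surrogate again has rate at least $\tau\sqrt{\ell/\theta}$.

## 5. Conclusions

A Hermite expansion adapted to the posterior does not pass its convergence rate on to the posterior. Under Assumption 3.2, the rate is multiplied by a factor between the smallest and largest ratios of biasing to prior variance. Multiplying the coefficients by a fixed smooth filter removes this loss and requires no additional forward solves. It gives a saving of about $\det\Sigma$ relative to the prior-based error bound.

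These results are asymptotic in the order, with the data, noise level and dimension fixed. The lower bounds hold along a subsequence of orders, and they say nothing about expansions that converge geometrically. They do not contradict the good low-order performance reported in [5].

The order at which Proposition 3.8 takes effect depends on $q$. It should be expected to be large when $q$ is very narrow, since the quadrature nodes must eventually cover most of the prior mass. The asymptotic gain comes from the width of $q$ rather than from its closeness to the posterior, and our counts omit the cost of finding $q$. We have not tested the filter numerically. Its behavior at moderate orders and its combination with sparse grids remain to be studied.

## Appendix A. Proof of Lemma 3.1

It suffices to treat scalar $f$. Put
$$
\mathcal A=\sum_j\kappa_j(-\partial_j^2+z_j\partial_j),\qquad\Gamma(u,w)=\sum_j\kappa_j\,\partial_ju\,\partial_jw .
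$$
Then $\mathcal A\Psi_i=(\kappa\cdot i)\Psi_i$ and $\int w\,\mathcal Au\,dq=\int\Gamma(u,w)\,dq$. Moreover,
$$
V_N=\int\hat\varphi(t)\cos\big(t\sqrt{\mathcal A/N}\big)\,dt .
$$

For a polynomial $f$, let $u$ solve $u_{tt}=-\mathcal Au$ with $u(0)=0$ and $u_t(0)=f$. It is a polynomial in $z$, and $u_t=\cos(t\sqrt{\mathcal A})f$. Define
$$
E(t)=\int\big(u_t^2+\Gamma(u,u)\big)e^{2g}\,dq .
$$
Integration by parts gives $E'=-4\int u_t\,\Gamma(u,g)\,e^{2g}dq$. Hence $|E'|\le2DE$, where
$$
D=\operatorname{ess\,sup}\Gamma(g,g)^{1/2}=O(N^{\beta/2}).
$$
It follows that
$$
\|e^g\cos(t\sqrt{\mathcal A})f\|_q\le e^{D|t|}\|e^gf\|_q .
$$
Since $g$ is bounded, this extends to all $f\in L^2_q$ by density. Since $\cos(t\sqrt{\mathcal A})$ is a contraction on $L^2_q$, the same inequality also holds with the factor $e^{\sup g-\inf g}$.

The weighted operator norm of $V_N$ is therefore at most
$$
\int|\hat\varphi(t)|\exp\Big(C\min\big(|t|N^{(\beta-1)/2},\,N^\beta\big)\Big)dt .
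$$
For $0<\nu<1$, the minimum is at most $|t|^\nu N^{\nu(\beta-1)/2+(1-\nu)\beta}$. The power of $N$ is negative when $\nu$ is close to $1$. By dominated convergence, the integral tends to $\|\hat\varphi\|_{L^1}$. $\square$

## Appendix B. Proof of Lemma 3.3

Work componentwise. The function $u=pe^{-|z|^2/4}$ solves $\Delta u+Wu=0$, where $W=k+n/2-|z|^2/4$. Define
$$
X=(z\cdot\nabla u)\nabla u-\tfrac12|\nabla u|^2z+\tfrac12Wu^2z+\tfrac{n-2}2u\nabla u .
$$
Differentiating and using the equation, we obtain
$$
\operatorname{div}X=\big(W+\tfrac12z\cdot\nabla W\big)u^2=\big(k+\tfrac n2-\tfrac12|z|^2\big)u^2 .
$$
This is at least $ku^2/2$ on $B_R$.

Let $A=\max_{B_R}|p|$. On $\partial B_R$ we have $|u|\le Ae^{-R^2/4}$. By Kellogg's inequality, we also have
$$
|\nabla u|\le(k^2/R+R/2)Ae^{-R^2/4}\le2k^2Ae^{-R^2/4}.
$$
Thus $|X|\le CRk^4A^2e^{-R^2/2}$ on $\partial B_R$. The divergence theorem gives
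$$
\int_{B_R}u^2\,dz\le CR^nk^3A^2e^{-R^2/2}\le Ck^{3+n/2}A^2e^{-R^2/2}.\qquad\square
$$

## Appendix C. Proof of Lemma 3.7

Write $P=\sum_{i\in\Lambda_N}b_i\Psi_i(y)$, and let $\lambda_j>1$. By (2.7),
$$
\sum_i|c_i|^2\prod_j\lambda_j^{i_j}=\mathbb E|P(Y)|^2,
$$
where $P$ is evaluated as a polynomial in $y$, and
$$
\operatorname{Re}Y_j\sim N\big(\mu_j,\theta_j(\lambda_j+1)/2\big),\qquad\operatorname{Im}Y_j\sim N\big(0,\theta_j(\lambda_j-1)/2\big)
$$
are independent.

Now apply (2.7) in the prior basis, with $\lambda_j'=1+\theta_j(\lambda_j-1)$. The imaginary parts have the same laws as those of $Y$. The real parts are centered, with variances larger by $1-\theta_j$. The density of $Y$ with respect to this second Gaussian law is therefore at most
$$
K=\prod_j\theta_j^{-1/2}\exp\frac{\mu_j^2}{2(1-\theta_j)} .
$$
Consequently
$$
\sum_i|c_i|^2\prod_j\lambda_j^{i_j}\le K\sum_{i\in\Lambda_N}|b_i|^2\prod_j\big(1+\theta_j(\lambda_j-1)\big)^{i_j}. \tag{C.1}
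$$

Choose $\ell'<\ell''<\ell$. Take $\lambda_j=e^{t\kappa_j}$, with $t>0$ so small that $\lambda_j-1\le t\kappa_j\ell''/\ell'$ for every $j$. The right side of (C.1) is then at most $Ke^{t\ell''N}\|P\|_\pi^2$. By the Cauchy–Schwarz inequality,
$$
\sum_{\kappa\cdot i>\ell N}|c_i|\le K^{1/2}e^{t\ell''N/2}\|P\|_\pi\Big(\sum_{\kappa\cdot i>\ell N}e^{-t\kappa\cdot i}\Big)^{1/2}\le CN^{n/2}e^{-t(\ell-\ell'')N/2}\|P\|_\pi .\qquad\square
$$
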